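# A lower bound for SSM on convex surfaces other than ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hager and Park [Math. Comp., 74 (2005), 1413–1423] proved that the sequential subspace method (SSM) finds the global minimum of a quadratic over a sphere when each subspace holds the iterate, the projected gradient, and one eigenvector. The eigenvector does not depend on the linear term of the cost. We show that for every convex body in $\mathbb R^n$ other than an ellipsoid, there is a Hessian for which no $n-2$ vectors chosen independently of the linear term can take its place: for some linear term, SSM cannot leave a nonglobal local minimizer. If the surface is $C^2$, then SSM with any $n-3$ linearly independent vectors of this kind fails, for some linear term, from an open set of starting points. If the full gradient is included, more than $n-1-2\sqrt{n-1}$ vectors are still needed for some Hessian. The proofs rest on an extension of the Bertrand–Brunn characterization of ellipsoids from hyperplanes to cylinders.

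## 1. Introduction

Let $K\subset\mathbb R^n$, $n\ge2$, be a compact convex set with the origin in its interior, and let $\mathcal B$ be its boundary. Our subject is the problem

$$\text{minimize } f(x)=\tfrac12x^{\mathsf T}Ax-b^{\mathsf T}x\quad\text{subject to } x\in\mathcal B,\tag{1}$$

where $A$ is symmetric. The sequential subspace method (SSM), which Hager [6] introduced for the sphere, takes as $x_{k+1}$ a solution of

$$\text{minimize } f(x)\quad\text{subject to } x\in\mathcal S_k\cap\mathcal B,\tag{2}$$

where $\mathcal S_k$ is a subspace. For the sphere, Hager and Park [7] established convergence to the global minimum from every starting point, provided that $\mathcal S_k$ contains

1. the iterate $x_k$,
2. the projection $p_k$ of $Ax_k-b$ onto the tangent plane at $x_k$,
3. an eigenvector $\phi_1$ for the smallest eigenvalue of $A$.

On the sphere, it is equivalent to use $Ax_k-b$ in place of $p_k$.

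At a local minimizer $p_k$ vanishes, and further progress depends on $\phi_1$ [7, Lemma 3]. This single vector serves for every $b$. Accordingly, we call $W$ an *escape subspace* for $A$ if, for every $b$ and every nonglobal local minimizer $\bar x$ of (1), the set $(W+\mathbb R\bar x)\cap\mathcal B$ contains a point of lower cost. The subspace $W$ may depend on $K$ and $A$ in any way. One might expect a few fixed vectors to suffice when $K$ is close to a ball, or is a ball with one additional constraint.

We prove that they do not. If $K$ is an ellipsoid, every $A$ has an escape subspace of dimension 1. For any other $K$, there is an $A$, with exactly one negative eigenvalue, whose escape subspaces all have dimension at least $n-1$ (Theorem 2). At that dimension, the subproblem (2) at any point outside $W$ is the original problem. No smoothness, symmetry, or strict convexity is assumed, and the examples apply equally to the constraint $x\in K$. The matrix $A$ depends on $K$, and we give no bound on its condition number.

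The failure persists when the subspace is enlarged or the starting point is perturbed. If the iterate is replaced by any $r$-dimensional subspace that contains it and depends only on it and on $K$, then for some $A$ more than $n-1-\sqrt{2r(n-1)}$ fixed vectors are needed (Theorem 3). The case $r=2$ covers the full gradient. If $\mathcal B$ is $C^2$ and $\dim W=n-3$, then for the matrix of Theorem 2 and some $b$, SSM converges to a nonglobal minimizer from an open set of starting points (Theorem 4).

The link with ellipsoids comes from the midpoints of parallel chords. By the theorem of Bertrand and Brunn [3], $K$ is an ellipsoid if these midpoints lie in a hyperplane for each direction. Gruber [5] and Soltan [13, 14] extended this to restricted families of chords and to unbounded sets. We need the same conclusion when the midpoint surface is invariant along just one direction, which may vary with the chords (Theorem 1). To our knowledge, this is new for $n\ge3$.

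Among related results, Lucidi, Palagi, and Roma [10] showed how to leave a nonglobal stationary point when there is one convex quadratic constraint. Chen, Cheng, and Holtz [4] carried SSM over to Stiefel manifolds, where they obtain critical points satisfying a multiplier bound. For a ball with linear constraints, strong duality can fail, and Jeyakumar and Li [9] recover it under a dimension condition. Over polytopes, the problem with one negative eigenvalue is NP-hard [11]. These negative results concern particular families of constraints. Our bound holds for each individual nonellipsoidal body and uses no complexity assumption. It applies, for instance, to a ball cut by one half-space, where the problem has polynomial complexity [8].

## 2. Midpoints of parallel chords

For $d\ne0$ and $x\in\operatorname{int}K$, let $\tau_-(d,x)<0<\tau_+(d,x)$ be the two numbers with $x+\tau_\pm d\in\mathcal B$. By convexity, they are locally Lipschitz in $(d,x)$. Set

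$$S=\tau_++\tau_-,\qquad P=\tau_+\tau_-<0.$$

The midpoints of the chords parallel to $d$ form the surface $S(d,\cdot)=0$. We write $\partial_e$ and $D_e$ for the derivatives in the direction $e$ with respect to $x$ and $d$, respectively. They are understood as distributions until smoothness has been proved. We call $d$ *cylindrical* if $\partial_vS(d,\cdot)=0$ for some $v\neq0$. This says that the midpoint surface is part of a cylinder with generators parallel to $v$.

For $\tau=\tau_\pm$ and small $s$, we have $\tau(d+se,\,x-s\tau(d,x)e)=\tau(d,x)$. Hence

$$D_e\tau=\tau\,\partial_e\tau\tag{3}$$

almost everywhere. This identity is classical in work on the converse of Abel's theorem; compare [16]. Together with $\partial_d\tau=-1$, it gives

$$D_eP=P\,\partial_eS,\qquad D_eS=\partial_e\big(\tfrac12S^2-P\big),\qquad \partial_dP=-S,\qquad \partial_dS=-2.\tag{4}$$

For a test function $\chi(x)$, (3) also gives

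$$D_e\int\chi\,\tau^j\,dx=-\frac{j}{j+1}\int(\partial_e\chi)\,\tau^{j+1}\,dx.$$

By iteration, *the averages $\int\chi S\,dx$ are $C^\infty$ in $d$*, jointly with any parameters on which $\chi$ depends smoothly.

We also need the boundary behavior of $P$. If $z\in\mathcal B$ has a supporting hyperplane that is not parallel to $d$, then one of $\tau_\pm$ tends to zero as $x\to z$, and so $P(d,x)\to0$. By Fubini's theorem, for almost every $d$ this happens at almost every $z\in\mathcal B$. We call such a $d$ *transversal*.

**Lemma 1.** *If every $d$ in a nonempty open set is cylindrical, then on some open ball $\mathcal D$ of directions there is a smooth vector field $v=v(d)$ with*

$$\partial_vS=0,\qquad\partial_v^2P=2.\tag{5}$$

*Proof.* The solutions $v$ of $\partial_vS(d,\cdot)=0$ form the orthogonal complement of the span of the vectors $\int\chi\nabla_xS\,dx$. Near a point of the given open set where its dimension is largest, this span has a smooth basis. Hence there is a smooth nonvanishing $v(d)$ with $\partial_vS=0$. Applying $D_e$ and using (4), we obtain

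$$\partial_e\partial_vP=\partial_{D_ev}S.\tag{6}$$

This relates $x$-derivatives of continuous functions, so it holds for each fixed $d$. Applying $\partial_v$ shows that $\partial_v^2P$ is independent of $x$; denote it by $2q(d)$. Taking $e=v(d)$ in (6) and averaging shows that $q$ is smooth.

Let $d$ be transversal. A null subset of $\mathcal B$ projects along $v$ to a null set. Thus there is a chord parallel to $v$, through $\operatorname{int}K$, at both ends of which $P$ tends to zero. On this chord $P$ is a negative quadratic with leading coefficient $q(d)$, so $q(d)>0$. Restrict to a small ball about $d$ and replace $v$ by $v/\sqrt q$. □

**Lemma 2.** *Under the hypothesis of Lemma 1, $S$ and $P$ are smooth on $\mathcal D\times\operatorname{int}K$. Moreover, there is a smooth function $R>0$ such that $R$, $RS$, and $R^2P$ are polynomials in $x$ of degree at most $14$.*

*Proof.* Define

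$$M=\partial_d+i\partial_v,\qquad L_e=\partial_e+i\partial_{D_ev},\qquad H=MP.$$

Then $D_eM-MD_e=L_e$ and $L_e+\bar L_e=2\partial_e$. The operators $M$, $L_e$, $\bar L_e$ commute, since their coefficients do not depend on $x$. By (4) and (5),

$$S=-\operatorname{Re}H,\qquad M^2P=0.$$

Applying $D_e$ to the last equation gives $2L_eH+M^2(P\,\partial_eS)=0$. The locally bounded function $\partial_eS$ is constant along $d$ and $v$, so multiplication by it commutes with $M$. Therefore

$$L_eH=0\quad\text{for all }e.\tag{7}$$

By (7) and its conjugate, $S$ is annihilated by

$$\sum_jL_{e_j}\bar L_{e_j}=\sum_j\big(\partial_{e_j}^2+\partial_{D_{e_j}v}^2\big),$$

where the $e_j$ are the coordinate vectors. Thus $S(d,\cdot)$ is harmonic after a linear change of variables that depends smoothly on $d$. By the mean value property, $S(d,x)$ is locally an average of $S(d,\cdot)$ against a test function depending smoothly on $(d,x)$. Hence $S$ is smooth. The first two equations in (4) then show that $P$ is smooth.

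Set $R=\frac14|H|^2-P>0$. Since $L_e\bar H=2\partial_e\bar H$ and $\partial_eS=-\frac12(\partial_eH+\partial_e\bar H)$, we have

$$D_eH=L_eP+H\,\partial_eS=-L_eR-\tfrac12H\,\partial_eH.\tag{8}$$

Apply $D_e$ to the equation $L_{e'}H=0$. Because $L_{e'}$ annihilates $H\partial_eH$, (8) yields

$$L_{e'}L_eR=i\,\partial_{D_eD_{e'}v}H.$$

By (7), any product of three operators $L$ annihilates $R$. Since $R$ is real, so does any product of three operators $\bar L$. Expanding $\partial_e=\frac12(L_e+\bar L_e)$, we see that all fifth $x$-derivatives of $R$ vanish. So $R$, and with it $D_eR$, is a polynomial in $x$ of degree at most 4.

Next, (4), (8), and the relation $\partial_eS=-\frac12\operatorname{Re}L_e\bar H$ give

$$\begin{aligned}D_eR&=\tfrac12\operatorname{Re}(\bar H\,D_eH)-P\,\partial_eS\\&=R\,\partial_eS-\tfrac12\operatorname{Re}(\bar H\,L_eR)\\&=-\tfrac14\big[L_e(R\bar H)+\bar L_e(RH)\big].\end{aligned}$$

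Any five operators $L$ annihilate both $D_eR$ and $RH$. Hence any six annihilate $R\bar H$. Any three operators $\bar L$ also annihilate $R\bar H$. It follows that $R\bar H$ is a polynomial in $x$ of degree at most 7. The identities $RS=-\operatorname{Re}(R\bar H)$ and $R^2P=\frac14|R\bar H|^2-R^3$ finish the proof. □

**Theorem 1.** *If every $d$ in a nonempty open set is cylindrical, then $K$ is an ellipsoid.*

*Proof.* Fix $x\in\operatorname{int}K$ and $e\in\mathbb R^n$, and restrict the functions of Lemma 2 to the line $x+se$. With $\Pi=R^2P$, the first equation in (4) becomes an identity of rational functions of $s$:

$$\frac{dS}{ds}=\frac{D_e\Pi}{\Pi}-2\frac{D_eR}{R}.\tag{9}$$

The degrees in $s$ of $\Pi$ and $R$ are bounded and lower semicontinuous in $d$. Where the degrees are locally constant, the same is true of the numbers of distinct complex roots. So on a dense open subset of $\mathcal D$, the degrees and the multiplicities of the roots are locally constant. There the roots are smooth in $d$, since a root of multiplicity $j$ is a simple root of the $(j-1)$st derivative.

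For such $d$, factoring $\Pi$ and $R$ shows that the right side of (9) has the form $c_0+\sum_jc_j/(s-s_j)$. The left side is the derivative of a rational function, so its residues vanish. It is therefore constant, and $\partial_e^2S(d,x)=0$. By continuity this holds for all $d\in\mathcal D$. Since $x$ and $e$ were arbitrary, $S(d,\cdot)$ is affine.

Now $D_e\log(-P)=\partial_eS$ is independent of $x$. Fix a transversal $d_0\in\mathcal D$ and put $P_0=P(d_0,\cdot)$. Then $P(d,x)=\kappa(d)P_0(x)$ with $\kappa>0$, and $\partial_d^2P_0=2/\kappa(d)$ for all $d\in\mathcal D$. Hence $P_0$ has a constant Hessian and is a quadratic polynomial. It is negative in $\operatorname{int}K$, and by transversality it vanishes on $\mathcal B$. Restricting to lines through the origin shows that its Hessian is positive definite and that $K=\{P_0\le0\}$. □

## 3. Lower bound

Suppose that $K$ is not an ellipsoid. By Theorem 1, some direction is not cylindrical. Put $N=n-1$, and choose linear coordinates $x=(t,y)\in\mathbb R\times\mathbb R^N$ with this direction as the $t$-axis. Over the projection $\Omega$ of $\operatorname{int}K$, the body is given by $t_-(y)\le t\le t_+(y)$, with $t_-$ convex and $t_+$ concave.

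Let $\Omega'\subset\Omega$ be the set where both functions are differentiable. It has full measure, and their subdifferentials are continuous at its points [12, §§24–25]. On $\Omega'$ define

$$m=\tfrac12(t_++t_-),\qquad g_0=1,\qquad g_i=\partial m/\partial y_i\quad(1\le i\le N).$$

Since $S=2(m(y)-t)$, our choice of direction means that

$$\text{no nontrivial linear combination of }g_0,\dots,g_N\text{ vanishes almost everywhere.}\tag{10}$$

The triangular pattern in the next lemma is modeled on Macaulay's bound for the growth of polynomial ideals.

**Lemma 3.** *The linear coordinates $y$ can be chosen so that the functions $y_jg_i(y)$, $0\le i<j\le N$, are linearly independent on $\Omega'$.*

*Proof.* We choose linearly independent points $e_1,\dots,e_N\in\Omega'$ so that, for each $k$, no nonzero function in

$$\Phi_k=\operatorname{span}\{1,\partial_{e_1}m,\dots,\partial_{e_{k-1}}m\}$$

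vanishes at all of $e_1,\dots,e_k$. Any nonzero $e_1\in\Omega'$ will do. Given $e_1,\dots,e_{k-1}$, the space $\Phi_k$ has dimension $k$ by (10), and its members vanishing at these points are the multiples of one function $\psi\neq0$. By (10) again, there is $e_k\in\Omega'$ outside the span of the earlier points with $\psi(e_k)\ne0$.

Take the $e_k$ as coordinate vectors. A relation among the products has the form

$$\sum_{j=1}^Ny_j\psi_j(y)=0\quad\text{on }\Omega',\qquad\psi_j\in\Phi_j.\tag{11}$$

We show by induction on $k$ that $\psi_k=0$ and that $\psi_j(e_k)=0$ for all $j$. Evaluating (11) at $e_k$ gives $\psi_k(e_k)=0$. By the induction hypothesis, $\psi_k$ also vanishes at $e_1,\dots,e_{k-1}$, so $\psi_k=0$. Only terms with $j>k$ now remain in (11). For each such $j$, evaluate (11) at points $e_k+se_j+o(s)$ of the dense set $\Omega'$, divide by $s$, and let $s\to0$. This gives $\psi_j(e_k)=0$. Thus all $\psi_j$ vanish, and by (10) so do their coefficients. □

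We next construct quadratics with exactly two global minimizers. Fix $\bar y\in\Omega'$, and put

$$\bar x=(t_+(\bar y),\bar y),\qquad a=\nabla t_+(\bar y),\qquad\lambda=t_+(\bar y)-t_-(\bar y).$$

For $x=(t,y)$, write

$$h=t_+(\bar y)-t,\qquad z=y-\bar y,\qquad\ell=h+a^{\mathsf T}z.$$

By concavity of $t_+$, we have $\ell\ge0$ on $K$. For a positive definite matrix $G$, define

$$f_\sigma(x)=\tfrac12z^{\mathsf T}G^{-1}z-\tfrac12h^2+\sigma\ell,\qquad Z_\sigma=\{x\in K\setminus\{\bar x\}:f_\sigma(x)\le0\}.$$

Note that $f_\sigma(\bar x)=0$. Up to a constant, $f_\sigma$ is a cost of the form (1). Its Hessian

$$A=\operatorname{diag}(-1,G^{-1})\tag{12}$$

does not depend on $\bar y$ or $\sigma$.

**Lemma 4.** *If $\|G\|$ is sufficiently small, there are $\sigma_*\ge\lambda/2$ and $x'\in\mathcal B$ with the following properties.*

(a) *For $\lambda/4\le\sigma<\sigma_*$, we have $f_\sigma(x')<0$, and $f_\sigma(x)\ge\gamma\|x-\bar x\|^2$ for some $\gamma>0$ and all $x\in K$ near $\bar x$. The sets $Z_\sigma$ are compact and decrease to $\{x'\}$ as $\sigma\uparrow\sigma_*$.*

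(b) *The vector $\bar x-x'$ is a positive multiple of $(1,G\xi)$, where $\xi\to\nabla m(\bar y)$ as $\|G\|\to0$.*

*Proof.* Since $\frac12h^2\le\ell^2+\|a\|^2\|z\|^2$, for small $\|G\|$ we have $f_\sigma\ge\|z\|^2+\ell(\sigma-\ell)$. Hence, for $\sigma\ge\lambda/4$,

$$f_\sigma\ge\|z\|^2+\ell^2\quad\text{on }K\cap\{\ell\le\lambda/8\}.\tag{13}$$

On the compact set $K_1=K\cap\{\ell\ge\lambda/8\}$, define

$$\sigma_*=\max_{K_1}\frac{h^2-z^{\mathsf T}G^{-1}z}{2\ell}.$$

The point $(t_-(\bar y),\bar y)$ shows that $\sigma_*\ge\lambda/2$. Thus $f_{\sigma_*}\ge0$ on $K$, and its zeros are $\bar x$ and the maximizers.

Let $x'=(t',y')$ be any maximizer, and evaluate $h,z,\ell$ there. Since $z^{\mathsf T}G^{-1}z\le h^2$ and $h$ is bounded, $z\to0$ as $\|G\|\to0$. Consequently $\ell=h+o(1)$, $h\le\lambda+o(1)$, and

$$\lambda/2\le\sigma_*\le h^2/(2\ell)=h/2+o(1).$$

It follows that $h\to\lambda$ and $\sigma_*\to\lambda/2$. Since $f_{\sigma_*}$ is strictly concave in $t$, the point $x'$ is an end of its chord parallel to the $t$-axis. As $h\to\lambda$, it is the lower end.

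Suppose that two maximizers differ by $\Delta=(\Delta t,\Delta y)\neq0$. Then $|\Delta t|\le\Lambda\|\Delta y\|$, where $\Lambda$ is a Lipschitz constant for $t_-$ near $\bar y$. When $\Lambda^2\|G\|<1$, this gives $\Delta^{\mathsf T}A\Delta>0$, so $f_{\sigma_*}$ is negative at their midpoint. This is impossible, and $x'$ is unique. Part (a) follows from this and (13).

The gradient of $f_{\sigma_*}$ at $x'$ is $(h-\sigma_*,\,G^{-1}z+\sigma_*a)$. By optimality, it is a multiple of $(1,-a')$ for some subgradient $a'$ of $t_-$ at $y'$. Therefore

$$\bar x-x'=(h,-z)=h\,(1,G\xi),\qquad\xi=\frac{\sigma_*}{h}\,a+\Big(1-\frac{\sigma_*}{h}\Big)a'.$$

Since $\sigma_*/h\to\frac12$ and $a'\to\nabla t_-(\bar y)$, part (b) follows. □

We say that $\bar x\in\mathcal B$ is *trapped in* a subspace $\mathcal S$ if it is a strict local minimizer of $f$ on $K$ and the unique minimizer of $f$ on $\mathcal S\cap K$, while some point of $\mathcal B$ has lower cost. In Lemma 4(a), $\bar x$ is trapped in every subspace that contains it and misses $Z_\sigma$. This notion and the inertia of $A$ are unaffected by linear changes of variables.

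**Theorem 2.** *If $K$ is an ellipsoid, then every symmetric $A$ has an escape subspace of dimension $1$.*

*If $K$ is not an ellipsoid, there are a nonsingular symmetric matrix $A$ with exactly one negative eigenvalue, and $J=n(n-1)/2$ pairs $(b_l,\bar x_l)$, with the following property. For every subspace $W$ with $\dim W\le n-2$, there is an $l$ such that $\bar x_l\notin W$ and, for $b=b_l$, the point $\bar x_l$ is trapped in $W+\mathbb R\bar x_l$. In particular, every escape subspace for $A$ has dimension at least $n-1$.*

*Proof.* The first assertion is essentially [7, Lemma 3]; we give the argument for an arbitrary center. Let $Q$ be the positive definite matrix of the ellipsoid, and let $\phi$ minimize $\phi^{\mathsf T}A\phi/\phi^{\mathsf T}Q\phi$. At a stationary point $\bar x$ with multiplier $\mu$,

$$f(x)-f(\bar x)=\tfrac12(x-\bar x)^{\mathsf T}(A+\mu Q)(x-\bar x)\quad\text{for }x\in\mathcal B.$$

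If $\bar x$ is not a global minimizer, the form $A+\mu Q$ is negative on $\phi$. For a suitable small $s$, it is also negative on $\phi+s\bar x$, and this vector is not tangent at $\bar x$. The other end of the chord in this direction has lower cost.

Now suppose that $K$ is not an ellipsoid. By Lemma 3, there are $J$ points $\bar y\in\Omega'$ for which the vectors $(\bar y_jg_i(\bar y))_{i<j}$ form a basis of $\mathbb R^J$. Apply Lemma 4 at each of them with

$$G=\operatorname{diag}(\epsilon,\epsilon^2,\dots,\epsilon^N),$$

obtaining pairs $\bar x_l,x_l'$. For each pair, the exterior product $\bar x\wedge x'$ is a nonzero multiple of $(1,G\xi)\wedge\bar x$. Give the coordinate $t$ the index 0, and put $\xi_0=1$. For $i<j$, the $(i,j)$ component of the latter product is

$$\epsilon^i\xi_i\bar y_j+O(\epsilon^j)=\epsilon^i\big(\bar y_jg_i(\bar y)+o(1)\big)\quad\text{as }\epsilon\to0.$$

Dividing this component by $\epsilon^i$, we conclude that for small $\epsilon$,

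$$\bar x_1\wedge x_1',\ \dots,\ \bar x_J\wedge x_J'\ \text{ is a basis of }\textstyle\bigwedge^2\mathbb R^n.\tag{14}$$

Fix such an $\epsilon$, and let $A$ be given by (12).

For each $l$, choose $\sigma<\sigma_*$, and let $b_l$ and $Z_l$ be the resulting linear term and set $Z_\sigma$. By Lemma 4(a), the choices can be made so that (14) remains true when each $x_l'$ is replaced by any point of $Z_l$.

Given $W$, take independent linear functionals $\alpha,\beta$ that vanish on $W$, and put

$$\omega(x,u)=\alpha(x)\beta(u)-\alpha(u)\beta(x).$$

This nonzero alternating form cannot vanish on a basis of $\bigwedge^2\mathbb R^n$. Hence there is an $l$ for which $\omega(\bar x_l,\cdot)$ has no zero on the nonempty set $Z_l$. In particular, $\bar x_l\notin W$. Since $\omega(\bar x_l,\cdot)$ vanishes on $W+\mathbb R\bar x_l$, this subspace misses $Z_l$. □

The trapping assertion cannot hold with $n-1$ in place of $n-2$, because $W+\mathbb R\bar x_l$ would then be $\mathbb R^n$. On a smooth surface, a run started at $\bar x_l$ has zero projected gradient and zero Newton step. Adding these vectors, or earlier iterates, does not release it.

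## 4. Larger subspaces

On a general surface, the gradient at a stationary point is a normal vector, which need not be parallel to the point. We therefore allow extra vectors that depend on the point. The following lemma is a version of Valiant's dimension count for matrix rigidity [15], adapted to symmetric matrices and to limits.

We use three standard facts about semialgebraic sets [2, Chapter 9]:

- A semialgebraic surjection has a semialgebraic section.
- A semialgebraic map on a smooth semialgebraic manifold is smooth on a dense open subset.
- A semialgebraic set has a finite stratification, compatible with any finite family of semialgebraic subsets, that satisfies Whitney's condition (a). That is, if points of one stratum converge to a point of another, every limit of their tangent spaces contains the tangent space of the second stratum.

**Lemma 5.** *Let $\mathcal E$ be a linear space of $N\times N$ matrices, let $1\le c\le N$, and put*

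$$\mathcal R=\{E+F:E\in\mathcal E,\ \operatorname{rank}F\le N-c\}.$$

*If the closure of $\mathcal R$ contains every symmetric positive definite matrix, then $\dim\mathcal E\ge c(c+1)/2$.*

*Proof.* Stratify $\overline{\mathcal R}$ compatibly with $\mathcal R$ and the positive definite cone. Choose $G$ in a stratum that is open in the space of symmetric matrices. Choose a stratum $\Sigma\subset\mathcal R$ whose closure contains $G$. On a dense open subset of $\Sigma$, we can write $X=E(X)+F(X)$ as in the definition of $\mathcal R$, with both terms smooth and $F$ of locally constant rank.

At such an $X$, take $N\times c$ matrices $U,V$ with orthonormal columns, $U^{\mathsf T}F=0$, and $FV=0$. The kernel of $F$ varies smoothly, so every derivative $\dot F$ satisfies $U^{\mathsf T}\dot FV=0$. Hence the map $Y\mapsto U^{\mathsf T}YV$ has rank at most $\dim\mathcal E$ on the tangent space of $\Sigma$. Let $X\to G$ along a sequence on which $U$, $V$, and the tangent spaces converge. By condition (a), the limiting map has rank at most $\dim\mathcal E$ on the symmetric matrices.

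A $c\times c$ matrix $C$ is orthogonal to the image of the symmetric matrices exactly when $UCV^{\mathsf T}$ is skew. The map $C\mapsto UCV^{\mathsf T}$ is injective, and the skew matrices with range inside that of $U$ form a space of dimension $c(c-1)/2$. So the rank is at least $c^2-c(c-1)/2$. □

**Theorem 3.** *Suppose that $K$ is not an ellipsoid. For each $x\in\mathcal B$, let $\mathcal T(x)$ be a subspace of dimension at most $r$ that contains $x$ and does not depend on $A$ or $b$. Then there is a symmetric $A$, with exactly one negative eigenvalue, such that whenever*

$$\dim W\le n-1-\sqrt{2r(n-1)},$$

*there are a vector $b$ and a point $\bar x$ trapped in $W+\mathcal T(\bar x)$. The body $K$ has a unique supporting hyperplane at $\bar x$.*

*Proof.* Let $c=\lceil\sqrt{2rN}\rceil$. We may assume that $c\le N$. By (10), there are $N$ points of $\Omega'$ at which the values of $\nabla m$ form the columns of an invertible matrix $\Xi$. Let $\bar x_1,\dots,\bar x_N$ be the corresponding points on the graph of $t_+$. Write $\pi(t,y)=y$, and let $\mathcal E_0$ consist of the matrices whose $l$th column lies in $\pi\mathcal T(\bar x_l)$ for each $l$. Then $\dim\mathcal E_0\le rN$.

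Suppose that the theorem is false. Fix a positive definite $G_0$, and apply Lemma 4 at these points with $G=\epsilon G_0$. For each small $\epsilon$, there is a subspace $W_\epsilon$ of dimension at most $N-c$ for which the conclusion fails. By Lemma 4(a), $x_l'\in W_\epsilon+\mathcal T(\bar x_l)$ for every $l$. By Lemma 4(b),

$$G_0\xi_l\in\pi W_\epsilon+\pi\mathcal T(\bar x_l),\qquad[\xi_1,\dots,\xi_N]\to\Xi\quad\text{as }\epsilon\to0.$$

Thus $G_0\Xi$ is a limit of sums of a member of $\mathcal E_0$ and a matrix of rank at most $N-c$. Since $G_0$ was arbitrary, Lemma 5 applies with $\mathcal E=\mathcal E_0\Xi^{-1}$. It gives $c(c+1)/2\le rN$, contrary to the choice of $c$. □

Take $\mathcal T(x)$ to be the span of $x$ and a normal at $x$. At the trapped point, this subspace contains the gradient. Hence, for some $A$, global convergence of SSM for all $b$ and $x_0$ with $\mathcal S_k=W+\operatorname{span}\{x_k,Ax_k-b\}$ requires

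$$\dim W>n-1-2\sqrt{n-1}.$$

## 5. Linear convergence to a nonglobal minimizer

Near a trapped point, the projected gradient is small but can point in any tangent direction. It might therefore rescue a run that does not start exactly at that point. We exclude this on an open set of starting points by showing that the subspaces nearly alternate between two positions, like the directions of steepest descent [1].

**Theorem 4.** *Suppose that $n\ge3$, that $\mathcal B$ is $C^2$, and that $K$ is not an ellipsoid. Let $A$ be the matrix constructed in Theorem 2. For every subspace $W$ of dimension $n-3$, there are a vector $b$ and a nonempty open set of starting points in $\mathcal B$ from which SSM with*

$$\mathcal S_k=W+\operatorname{span}\{x_k,p_k\}$$

*converges, at least R-linearly, to a nonglobal local minimizer.*

*Proof.* By (14), one of the pairs $\bar x,x'$ is linearly independent modulo $W$. We work in the original coordinates. Let $T(x)$ be the orthogonal projector onto the tangent plane at $x\in\mathcal B$, and put $p(x)=T(x)(Ax-b)$.

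For $x$ near $\bar x$, the space $Y(x)=(W+\mathbb Rx)^\perp$ has dimension 2. It does not contain the normal at $x$, since that normal is not orthogonal to $x$. Hence $u^{\mathsf T}T(x)u'$ is an inner product on $Y(x)$. Choose a $C^1$ frame that is orthonormal for this inner product. For a hyperplane $\mathcal S\supset W+\mathbb Rx$, let $\theta(x,\mathcal S)\in\mathbb R/\pi\mathbb Z$ be the angle of its normal in this frame. The function $\theta$ is Lipschitz. Rotate the frame so that $W+\operatorname{span}\{\bar x,x'\}$ has angle 0 at $\bar x$.

By compactness, there are disjoint open neighborhoods $\mathcal U$ of $\bar x$ and $\mathcal U'$ of $x'$ such that

$$x\in\mathcal U\cap\mathcal B,\quad\operatorname{dist}(\theta(x,\mathcal S),0)\ge\pi/8\quad\Longrightarrow\quad\mathcal S\cap\mathcal U'=\emptyset.\tag{15}$$

Choose $\sigma<\sigma_*$ with $Z_\sigma\subset\mathcal U'$, and let $f=f_\sigma$. The sets

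$$\mathcal V_\eta=\{x\in\mathcal B\setminus\mathcal U':f(x)\le\eta\}$$

shrink to $\{\bar x\}$ as $\eta\downarrow0$. By Lemma 4(a), the Hessian of $f|_{\mathcal B}$ at $\bar x$ is positive definite. So there is a constant $C$ such that, for all small $\eta$, we have $\mathcal V_\eta\subset\mathcal U$ and

$$\|x-\bar x\|^2\le Cf(x),\qquad f(x)\le C\|p(x)\|^2\qquad\text{on }\mathcal V_\eta.\tag{16}$$

The radial projection of $x_k-sp_k$ onto $\mathcal B$ is a curve in $\mathcal S_k$, with initial velocity $-p_k$ and acceleration $O(\|p_k\|^2)$. As in [7, Lemma 4], a Taylor expansion gives $f(x_{k+1})\le f(x_k)-\delta\|p_k\|^2$ for a fixed $\delta>0$.

Suppose that $x_0\in\mathcal V_\eta$ and that $\mathcal S_0,\dots,\mathcal S_k$ miss $\mathcal U'$. Then $x_1,\dots,x_{k+1}\in\mathcal V_\eta$, and (16) gives

$$f(x_{j+1})\le\rho f(x_j)\quad(j\le k),\qquad\sum_{j\le k}\|x_{j+1}-x_j\|\le C'\sqrt\eta,\tag{17}$$

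with $\rho<1$ and $C'$ independent of $k$ and $\eta$.

Suppose also that $\mathcal S_k$ is a hyperplane, with normal $\nu_k$. Then $\nu_k\in Y(x_{k+1})$, and the Lagrange condition for (2) reads

$$p_{k+1}=\beta\,T(x_{k+1})\nu_k.$$

If $\beta=0$, then $x_{k+1}=\bar x$ by (16), and the iteration stays there because $W+\mathbb R\bar x\subset\mathcal S_k$. Otherwise $\nu_k^{\mathsf T}p_{k+1}\ne0$. Then $\mathcal S_{k+1}$ is again a hyperplane, and its normal satisfies $\nu_{k+1}^{\mathsf T}T(x_{k+1})\nu_k=0$. Writing $\theta_k=\theta(x_k,\mathcal S_k)$, we obtain

$$\theta_{k+1}=\theta(x_{k+1},\mathcal S_k)+\frac\pi2=\theta_k+\frac\pi2+O(\|x_{k+1}-x_k\|).\tag{18}$$

Fix $\eta$ so small that, by (17), the error terms in (18) total less than $\pi/16$. Suppose that $\mathcal S_0$ is a hyperplane with $|\theta_0-\pi/4|<\pi/16$. By induction, using (15), every $\theta_k$ lies within $\pi/8$ of $\pm\pi/4$ and every $\mathcal S_k$ misses $\mathcal U'$, unless $\bar x$ has already been reached. By (16) and (17), $x_k\to\bar x$ R-linearly.

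It remains to find such starting points. The tangent plane at $\bar x$ and the vector $\bar x$ span $\mathbb R^n$. So there is a unit tangent vector $w$ for which $W+\operatorname{span}\{\bar x,w\}$ is the hyperplane of angle $\pi/4$. The derivative of $p$ at $\bar x$ is the Hessian of $f|_{\mathcal B}$, which is invertible on the tangent plane. Hence there are points $x_0$ arbitrarily near $\bar x$ with $p(x_0)/\|p(x_0)\|$ arbitrarily near $w$. Such a point, and all points of $\mathcal B$ sufficiently close to it, satisfy the requirements. □

With one more fixed vector, $\mathcal S_k$ would be all of $\mathbb R^n$ whenever $x_k$ and $p_k$ are independent modulo $W$.

## 6. Illustration

The role of (14) can be checked by hand for the cube $K=[-1,1]^3$ with $A=-I$. Let $b=(-\eta,1,1)$ with $\eta>0$ small, and let $\bar x=(1,1,1)$. For $u\in K$,

$$2\big(f(u)-f(\bar x)\big)=(1-u_1)(1+u_1-2\eta)+\sum_{i=2}^3(1-u_i)(3+u_i).$$

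Thus $\bar x$ is a strict local minimizer. Every other point of no greater cost lies within $2\eta$, in each coordinate, of the better point $x'=(-1,1,1)$. Symmetries of the cube give two more instances:

| $b$ | $\bar x$ | $x'$ | $\operatorname{span}\{\bar x,x'\}$ |
|---|---|---|---|
| $(-\eta,1,1)$ | $(1,1,1)$ | $(-1,1,1)$ | $u_2=u_3$ |
| $(-\eta,1,-1)$ | $(1,1,-1)$ | $(-1,1,-1)$ | $u_2=-u_3$ |
| $(1,-\eta,1)$ | $(1,1,1)$ | $(1,-1,1)$ | $u_1=u_3$ |

A unit vector that replaced $\phi_1$ in all three instances would lie within $O(\eta)$ of each of the three planes. These planes meet only at the origin, so for small $\eta$ there is no such vector. Here the edges of the cube supply the competing pairs. Theorem 1 and Lemmas 3 and 4 supply them on every convex body that is not an ellipsoid, however close it is to a ball.
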